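# The Exact Trade-off Between Efficiency and Risk Control for Large ℓ₁-Bounded Gaussian Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ao, Li and Zheng (2017) estimate a large portfolio that asymptotically attains both the maximum Sharpe ratio and a prescribed risk. We determine how accurately any rule can meet the risk target. Returns on $N$ assets over $T$ periods are i.i.d. normal, with bounded variances and no eigenvalue restrictions. The optimal weights have $\ell_1$-norm at most $\lambda$, and the squared maximum Sharpe ratio $\theta$ is bounded away from zero and infinity.

Suppose a rule guarantees a fraction $q\ge1/2$ of $\theta$. Then its relative risk error, multiplied by $\sqrt T$, cannot be uniformly more concentrated than a centered normal variable with variance
$$\frac12-\frac{\theta}{1+\theta}\,q(1-q).$$
When $N=O(T)$ and $\lambda=o(\sqrt T)$, an explicit rule attains this bound for $q=1$. For $q<1$ it is then attainable if and only if $N/(\lambda\sqrt T)\to\infty$. Efficiency and risk control therefore conflict in large markets. We also find the best guaranteed Sharpe ratio, and the best risk accuracy compatible with it, when $K$ tradable factors with unrestricted loadings are added and $K/T\to\kappa<1$.

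**Keywords:** Markowitz optimization; Risk constraint; Minimax lower bound; LASSO; Factor investing

## 1 INTRODUCTION

### 1.1 Two Goals of Portfolio Estimation

A mean-variance investor chooses a risk level and seeks the highest expected return at that level. When the parameters are estimated, two things can go wrong: the Sharpe ratio can fall short of its maximum, and the true risk can miss its target. The plug-in portfolio fails in both ways when the number of assets $N$ is comparable to the sample size $T$ (Kan and Zhou (2007), El Karoui (2010)).

Ao, Li and Zheng (2017), henceforth ALZ, remove both failures. They assume normal returns, $N/T\to\rho\in(0,1)$, and a bounded $\ell_1$-norm of the optimal weights. Their MAXSER portfolio is then asymptotically efficient, and its risk converges to the target. They extend this to a pool that also contains a bounded number of factors.

### 1.2 How Closely Can a Risk Target Be Met?

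The proofs in ALZ bound the risk error by $O_p((\log N/T)^{1/4})$. Rescaling the portfolio on held-out data easily improves this to order $T^{-1/2}$. The remaining question is the constant.

There is a natural guess. If a portfolio is fixed in advance and divided by its sample standard deviation, its relative risk error is approximately $N(0,1/(2T))$. One would expect that choosing the portfolio from the data can only make matters worse, so that $1/2$ is a floor.

We show that $1/2$ is the right constant for efficient rules, but that it is not a floor. Other rules do strictly better, uniformly over the markets that ALZ consider, and they must pay for it in Sharpe ratio.

### 1.3 Existing Results

Fan, Zhang and Yu (2012) bound the gap between perceived and actual variance by the squared gross exposure times the largest entrywise covariance error. Fan, Liao and Shi (2015) give confidence bounds for the risk of a given large portfolio. Basak, Jagannathan and Ma (2009) and El Karoui (2010) correct the optimism of plug-in portfolios, and Bellec (2023) estimates the out-of-sample error of penalized regressions. These papers assess the risk of a specified portfolio or estimator.

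Known lower bounds concern other quantities. Pav (2014) bounds the expected Sharpe ratio of estimated portfolios. Fan, Weng and Zhou (2019) obtain minimax rates for the optimal weights and the maximum Sharpe ratio under sparsity. We know of no earlier sharp bound on the risk error when the investor is also free to choose the portfolio.

We borrow several tools:

- the regression with response one, from Britten-Jones (1999);
- cross-fitting, as in Chernozhukov et al. (2018) and Newey and Robins (2018);
- Maurey's sampling argument, as in Lecué and Mendelson (2013) and Oliveira (2016).

That pricing restrictions link means to covariances and can sharpen estimates is familiar; see MacKinlay and Pástor (2000). Our gain is also related to the ancillarity paradox of Brown (1990), in which a random design lets multivariate shrinkage improve a scalar estimate.

### 1.4 Our Contributions

All results assume normal returns and the conditions of Section 2.1.

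(i) We prove a lower bound on the risk error of every rule, as a function of the efficiency it guarantees (Theorem 1).

(ii) We construct a rule that attains the bound in a range containing the setting of ALZ (Theorem 2). MAXSER itself can miss the optimal rate by a factor of order $\sqrt{\log N}$ (Proposition 1).

(iii) For an $\ell_1$-bound $\lambda=o(\sqrt T)$ and $N=O(T)$, we locate where the trade-off appears. It is absent when $N=o(\lambda\sqrt T)$ and fully present when $N/(\lambda\sqrt T)\to\infty$ (Theorems 2 and 3).

(iv) We let the number of factors grow in proportion to $T$, and find the exact cost for both goals (Theorem 4).

## 2 THE LIMITS OF RISK CONTROL

### 2.1 Markets and Rules

We observe i.i.d. copies $R_1,\dots,R_T$ of an excess return vector $r\in\mathbb R^N$, $N\ge2$, with mean $\mu$ and covariance $\Sigma\succ0$. The risk target is normalized to one. Write
$$s(w)=\sqrt{w'\Sigma w},\qquad SR(w)=\frac{w'\mu}{s(w)},\qquad \theta=\mu'\Sigma^{-1}\mu,\qquad w^*=\frac{\Sigma^{-1}\mu}{\sqrt\theta},$$
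with $SR(0)=0$. The Euclidean norm is $|\cdot|$, and $\mathbf e_j$ is the $j$-th coordinate vector.

Fix $L>1$, $\lambda_0>1$ and a nondegenerate compact interval $\Theta\subset(0,\infty)$. Both $N$ and $\lambda\ge\lambda_0$ may depend on $T$. The class $\mathcal P(N,\lambda)$ consists of the markets that satisfy the following.

**Assumption:**

- **A1** $r\sim N(\mu,\Sigma)$;
- **A2** $\theta\in\Theta$;
- **A3** $\max_j\Sigma_{jj}\le L$;
- **A4** $\|w^*\|_1\le\lambda$.

These are Assumptions A1–A4 of ALZ, with $\theta$ kept away from zero. The means are bounded because $\mu_j^2\le\theta\Sigma_{jj}$. Every market has $\|w^*\|_1\sqrt L\ge1$, so, up to a change of units, the conditions $L,\lambda_0>1$ exclude only the boundary case.

A *rule* is a sequence of portfolios $\widehat w$ computed from the data, possibly with randomization. It may depend on $\lambda$. A limit holds *uniformly* if it holds along every sequence of markets in the class. A rule is *$q$-efficient* if, uniformly,
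$$SR(\widehat w)\ge\sqrt{q\theta}-o_p(1).$$
With $Z$ standard normal, define
$$V(q,\theta)=\frac12-\frac{\theta}{1+\theta}\,q(1-q),\qquad \pi(t,V)=P(\sqrt V\,|Z|\le t). \tag{2.1}$$

### 2.2 The Risk Error of MAXSER

MAXSER minimizes $\sum_t(\widehat r_c-w'R_t)^2$ subject to $\|w\|_1\le\lambda$. Here $\widehat r_c$ is ALZ's estimate of $r_c=(1+\theta)/\sqrt\theta$.

**Proposition 1.** *Fix $\lambda\ge\lambda_0$ and $\theta\in\Theta$, and let $N/T\to\rho\in(0,1)$. Take $\Sigma=\lambda^{-2}I$ and $\mu=\lambda^{-1}\sqrt\theta\,\mathbf e_1$, so that $\|w^*\|_1=\lambda$. With probability tending to one, MAXSER with radius $\lambda$ satisfies*
$$s(\widehat w)\le1-\frac1{8(1+\theta)}\sqrt{\frac{\log N}{T}}.$$

### 2.3 Scenario I: Individual Assets Only

#### 2.3.1 Main Result I: A Lower Bound for Every Rule

**Theorem 1.** *Let $q\in[1/2,1]$, and let $\widehat w$ be $q$-efficient on $\mathcal P(N,\lambda)$. For every $t>0$ and every $\theta_0$ interior to $\Theta$, there are markets in $\mathcal P(N,\lambda)$ with $\theta\to\theta_0$ along which*
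$$\limsup_{T\to\infty}P\big(\sqrt T\,|s(\widehat w)-1|\le t\big)\le\pi\big(t,V(q,\theta_0)\big). \tag{2.2}$$
*With $q=1/2$, the conclusion holds for every rule, efficient or not.*

The theorem places no restriction on the growth of $N$ or $\lambda$, or on the gross exposure of $\widehat w$.

#### 2.3.2 A Portfolio That Attains the Bound

The construction rests on the identity $v'\Sigma w^*=v'\mu/\sqrt\theta$, which holds for every portfolio $v$. Suppose $v$ has unit risk and is nearly uncorrelated with $w^*$. Their covariance then has two independent estimates: the sample covariance, with variance about $1/T$, and the rescaled sample mean, with variance $1/(\theta T)$. Combining them makes the risk of a mixture of $v$ and $w^*$ better known than the risk of either.

The obstacle is that we hold only an estimate of $w^*$. Its error can be far larger than $T^{-1/2}$, and it biases the second estimate. We remove the bias by making $v$ point in a uniformly random direction in many dimensions, relative to the unknown $\Sigma$.

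Define, with $d$ ranging over the positive integers,
$$\epsilon_T=\min_{d}\Big\{\frac dT\log\Big(e+\frac{eN}d\Big)+\frac{\lambda^2}d\Big\}. \tag{2.3}$$
Always $\epsilon_T\ge2\lambda/\sqrt T$. Taking $d=\lceil\lambda\sqrt T\rceil$ shows two facts:

- $\epsilon_T\to0$ if $N=O(T)$ and $\lambda=o(\sqrt T)$;
- $T\epsilon_T/N\to0$ if $N/(\lambda\sqrt T)\to\infty$.

If $\lambda^2\log N=o(T)$, taking $d=\lceil\lambda\sqrt{T/\log N}\rceil$ gives $\epsilon_T=O(\lambda\sqrt{\log N/T})$.

**Step 1.** Let $k=\lceil\sqrt{T\epsilon_T\min(N,T)}\rceil$. Let $v$ be a nonzero portfolio of the first $k$ assets that earns the same return in each of the first $k$ periods. If $q=1$, skip this step and all terms below that involve $v$.

**Step 2.** Split the remaining periods into three equal blocks, indexed modulo 3, discarding at most two periods. Let $\bar R_i$ and $S_i$ be the sample mean and unbiased sample covariance of block $i$. Compute
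$$b_i\in\arg\min_{\|b\|_1\le\lambda}\ \sum_{t\in\text{block }i}(1-b'R_t)^2. \tag{2.4}$$
Write $\bar b$, $\bar R$ and $S$ for the averages over the three blocks.

**Step 3.** Estimate $A=\bar b'\Sigma\bar b$, $B=v'\Sigma v$ and $C=v'\Sigma\bar b$ by
$$\widehat A=\frac19\sum_i(b_i+2b_{i+2})'S_{i+1}b_i,\qquad \widehat B=v'Sv,$$
$$\widehat C=\frac{1-\widehat m}{3}\sum_i v'S_{i+1}b_i+\widehat A\,v'\bar R,\qquad\text{where }\ \widehat m=\frac13\sum_ib_i'\bar R_{i+1}.$$

**Step 4.** Hold nothing if $\widehat A\le0$. Otherwise hold
$$\widehat w_q=\sqrt q\,\frac{\bar b}{\widehat A^{1/2}}+\sqrt{1-q}\;\frac{v-(\widehat C/\widehat A)\,\bar b}{\widehat B^{1/2}}. \tag{2.5}$$

**Theorem 2.** *Let $q\in[1/2,1]$ and $\epsilon_T\to0$. If $q<1$, assume also that $N/(\lambda\sqrt T)\to\infty$. Then, uniformly on $\mathcal P(N,\lambda)$,*
$$SR(\widehat w_q)=\sqrt{q\theta}+o_p(1),\qquad \frac{\sqrt T\,(s(\widehat w_q)-1)}{\sqrt{V(q,\theta)}}\xrightarrow{\mathcal D}N(0,1).$$
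*Moreover, $SR(\widehat w_1)=\sqrt\theta-O_p(\epsilon_T)$.*

Both conditions hold when $\lambda$ is fixed and $N/T\to\rho>0$. Thus (2.1) is the exact frontier between the two goals in the setting of ALZ. At $q=1$, the rule has the best possible risk accuracy and keeps the bound $O_p(\sqrt{\log N/T})$ on the Sharpe ratio loss that ALZ's proofs give.

**Remark 1.** The frontier shows that extra accuracy is expensive. The simulations in ALZ have monthly $\theta\approx0.295$. Giving up half of $\theta$ lowers the variance from $0.5$ to about $0.443$, and no rule can guarantee less.

**Remark 2.** Theorem 1 relies on the absence of eigenvalue restrictions, which ALZ emphasize in their Remark 4. If the eigenvalues of $\Sigma$ are bounded above and below, $N/T\to\infty$ and $\epsilon_T\to0$, then the smaller variance $q^2/2$ is attainable. See Section C.3.

#### 2.3.3 How Many Assets Does the Trade-off Need?

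**Theorem 3.** *Suppose that $\lambda=o(\sqrt T)$ and $M:=\limsup N/(\lambda\sqrt T)<\infty$. Let $\tau>0$ satisfy $M^2\tau<\theta_0(1-1/\lambda_0)^2$. Then Theorem 1 holds with $V(q,\theta_0/(1+\tau))$ in place of $V(q,\theta_0)$.*

If $N=o(\lambda\sqrt T)$, then $\tau$ can be arbitrarily large. No rule can then guarantee a variance below $1/2$, so sacrificing efficiency gains nothing.

If $q<1$, the variance in Theorem 3 strictly exceeds $V(q,\theta_0)$. Applying the theorem along subsequences shows that, for $\lambda=o(\sqrt T)$, the condition $N/(\lambda\sqrt T)\to\infty$ in Theorem 2 is necessary.

### 2.4 Scenario II: When Many Factors Are Traded

#### 2.4.1 The Factor Model

The investor now also observes and trades $K\ge1$ factors $f$, with
$$r=\beta f+u,\qquad f\sim N(\mu_f,\Sigma_f),\qquad u\sim N(\alpha,\Sigma_u),$$
and $f$ independent of $u$. Risk and Sharpe ratio refer to the whole portfolio. The squared maximum Sharpe ratio is $\theta_f+\theta_u$, where $\theta_f=\mu_f'\Sigma_f^{-1}\mu_f$ and $\theta_u=\alpha'\Sigma_u^{-1}\alpha$.

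ALZ keep $K$ bounded. Their Remark 8 suggests applying sparse regression to the factors as well when $K$ is large. We therefore grant sparsity to both parts. Let $\mathcal F$ be the class of markets with $(\mu_f,\Sigma_f)\in\mathcal P(K,\lambda)$ and $(\alpha,\Sigma_u)\in\mathcal P(N,\lambda)$. As in ALZ, the loadings $\beta$ are unrestricted.

Suppose that $K/T\to\kappa\in[0,1)$, and define
$$\theta_\kappa=\theta_f+(1-\kappa)\theta_u,\qquad x=\frac{(1-\kappa)\theta_u}{\theta_\kappa},\qquad W=\frac12+\frac{\kappa}{1-\kappa}\,x^2. \tag{2.6}$$

#### 2.4.2 Main Result II: The Cost of Hedging

**Theorem 4.** *Fix a point interior to $\Theta^2$. In (i) and (ii), $(\theta_f,\theta_u)$ converges to this point, and (2.6) is evaluated there.*

*(i) For every rule, there are markets in $\mathcal F$ along which $SR(\widehat w)\le\sqrt{\theta_\kappa}+o_p(1)$.*

*(ii) Suppose that, uniformly on $\mathcal F$, a rule has $SR(\widehat w)\ge\sqrt{\theta_f+(1-\kappa)\theta_u}-o_p(1)$. For every $t>0$, there are markets in $\mathcal F$ along which*
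$$\limsup_{T\to\infty}P\big(\sqrt T\,|s(\widehat w)-1|\le t\big)\le\pi(t,W).$$

*(iii) If $N=O(T)$ and $\lambda=o(\sqrt T)$, the rule in Section D.3 satisfies, uniformly on $\mathcal F$,*
$$SR(\widehat w)=\sqrt{\theta_\kappa}+o_p(1),\qquad \frac{\sqrt T\,(s(\widehat w)-1)}{\sqrt W}\xrightarrow{\mathcal D}N(0,1).$$

In this range, full efficiency can be guaranteed if and only if $K=o(T)$. Sparse regression repairs the factor portfolio, but it cannot repair the hedge. For example, let $\kappa=1/2$ and let $\theta_f$ be small relative to $\theta_u$. The best rule keeps about 71% of the maximum Sharpe ratio, and the variance of its risk error roughly triples.

**Remark 3.** The factor $1-\kappa$ comes from the classical out-of-sample error of least squares, whose minimax property is treated by Mourtada (2022). Part (i) carries this fact over to portfolios. Part (ii) concerns how well the realized hedging error can be known, which that result does not address.

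## 3 CONCLUSION

Under the Gaussian $\ell_1$-bounded model of ALZ, the risk error of an efficient portfolio can be reduced to $N(0,1/(2T))$ asymptotically, and no further. With enough assets, inefficient portfolios can do better, by exactly the amount in (2.1). A number of factors proportional to $T$ harms both goals.

We have not determined the exact frontier when $N$ is of order $\lambda\sqrt T$. In Scenario II we have found only its most efficient point. Non-normal returns are not covered.

## Appendix A Proof of Proposition 1

Rescale so that $\lambda=1$, $\Sigma=I$ and $w^*=\mathbf e_1$. We use two results of ALZ. Their Theorem 1 gives $\mu'\widehat w\to\sqrt\theta$ in probability. The proof of their Proposition 2 gives $\widehat r_c-r_c=O_p(T^{-1/2})$.

Hence $\Delta:=1-\widehat w_1\ge0$ tends to zero in probability. On the event $\Delta\le1/2$, the constraint gives $\sum_{j\ge2}|\widehat w_j|\le\Delta$. Therefore $s(\widehat w)^2\le(1-\Delta)^2+\Delta^2\le1-\Delta$, and so $s(\widehat w)\le1-\Delta/2$.

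Let $g=T^{-1}\sum_tR_t(\widehat r_c-\widehat w'R_t)$ and $g^*=T^{-1}\sum_tR_t(r_c-R_{t1})$. Since $\widehat w_1>0$, the optimality conditions give $g_1=\|g\|_\infty$. Since $\max_jT^{-1}\sum_tR_{tj}^2\le1+\theta+o_p(1)$,
$$\|g-g^*\|_\infty\le2\Delta(1+\theta+o_p(1))+O_p(T^{-1/2}).$$

The coordinate $g_1^*$ has mean zero and is $O_p(T^{-1/2})$. Given the first asset, the other coordinates of $g^*$ are i.i.d. centered normal, with variance at least $(1+o_p(1))/T$. Thus
$$(1+o_p(1))\sqrt{\frac{2\log N}T}\le\|g^*\|_\infty\le|g_1^*|+2\|g-g^*\|_\infty .$$
It follows that $\Delta\ge\sqrt{\log N/T}/(4(1+\theta))$ with probability tending to one. □

## Appendix B Proofs of Theorems 1 and 3

### B.1 A Preliminary Lemma

We draw the market from a prior, and probabilities refer to the joint law of market and data. The data $D$ include any randomization used by the rule. When bounding the probability in (2.2), we may assume $\widehat w\ne0$: for large $T$, replacing zero by $\mathbf e_1$ cannot lower that probability, and it preserves $q$-efficiency.

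**Lemma 1.** *Suppose that $\sqrt T\log s(\widehat w)=c_T+Y_T+o_p(1)$, where $c_T$ is a function of $D$. Suppose that the law of $Y_T$ given $D$ is within Kolmogorov distance $o_p(1)$ of $N(0,V_T)$, where $V_T\ge V-o_p(1)$ and $V>0$. Then*
$$\limsup P\big(\sqrt T\,|s(\widehat w)-1|\le t\big)\le\pi(t,V).$$

*Proof.* Fix $\delta>0$. Outside a set of vanishing probability, the event places $Y_T$ in an interval of length $2(t+\delta)$ that is determined by $D$. Among intervals of a given length, the centered one has the largest centered normal probability. Take expectations and let $\delta\downarrow0$. □

Our priors will give probability $1-o(1)$ to a set of admissible markets on which the Sharpe ratios converge uniformly to the prescribed values. For any event, some market in that set gives it probability at most its prior average plus $o(1)$. This produces the sequences of markets in the theorems.

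### B.2 The Prior

Let $p=N-1$, $c>0$ and $\tau\ge0$. Let $\nu\to\infty$ be integers with $\nu=o(T)$. Consider the market
$$r_1\sim N(\sqrt{\theta_0},\sigma_1^2),\qquad (r_2,\dots,r_N)'=c\,(\alpha+\beta r_1+u),$$
where $u\sim N(0,\Psi)$ is independent of $r_1$. Draw independently $\sigma_1^2\sim\nu/\chi^2_\nu$ and $\Psi^{-1}\sim\mathrm{Wishart}_p(\nu+p-1,\,I/\nu)$. Given these, draw independently
$$\beta\sim N(0,\Psi/\nu),\qquad\alpha\sim N(0,\tau\Psi/T).$$

*For Theorem 1*, take $\tau=0$ and $\nu=\lceil\sqrt T\rceil$. Then $w^*=\mathbf e_1/\sigma_1$ and $\theta=\theta_0/\sigma_1^2$, with $\sigma_1\to1$ in probability. Choose $c=c_T$ so small that assets $2,\dots,N$ all have variance at most $L$ with probability at least $1-1/T$. The market then lies in $\mathcal P(N,\lambda)$ with probability tending to one.

*For Theorem 3*, note that $N=o(T)$. Take the given $\tau$, with $c=1$ and $\nu=\lceil\sqrt{NT}\rceil$. Since $p=o(\nu)$, the quantities $\|\Psi-I\|$, $|\beta|$ and $|\alpha|$ all tend to zero in probability. Hence the variances are at most $1+o_p(1)$, and
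$$\theta=\frac{\theta_0}{\sigma_1^2}+\alpha'\Psi^{-1}\alpha=\theta_0+o_p(1),\qquad \Sigma^{-1}\mu=\Big(\frac{\sqrt{\theta_0}}{\sigma_1^2}-\beta'\Psi^{-1}\alpha,\ \Psi^{-1}\alpha\Big).$$
Also,
$$\|\Psi^{-1}\alpha\|_1\le\sqrt N\,|\Psi^{-1}\alpha|\le(1+o_p(1))N\sqrt{\tau/T}+o_p(1).$$
Therefore $\|w^*\|_1/\lambda\le1/\lambda_0+M\sqrt{\tau/\theta_0}+o_p(1)$. The constant on the right is less than one, so the market again lies in the class with probability tending to one.

### B.3 The Posterior Law of the Risk

The prior is conjugate. Put $n=\nu+T$. Given $D$, the variable $\sigma_1^2$ is independent of $(\beta,\Psi)$, and
$$\sigma_1^2\sim c_1\,n/\chi^2_n,\qquad \Psi^{-1}\sim\mathrm{Wishart}_p(n+p-1,\,Q^{-1}),\qquad \beta\mid\Psi\sim N(\widehat\beta,\Psi/n_\beta).$$
Here $Q\succ0$ and $\widehat\beta$ are functions of $D$, and
$$c_1=\frac{\nu+\sum_t(R_{t1}-\sqrt{\theta_0})^2}{n},\qquad n_\beta=\nu+\sum_tR_{t1}^2-\frac{\tau\,(\sum_tR_{t1})^2}{(1+\tau)T}.$$
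In probability, $c_1\to1$ and $n_\beta/T\to1+\theta_\tau$, where $\theta_\tau=\theta_0/(1+\tau)$. For $z\ne0$ determined by $D$, we have $z'Qz/z'\Psi z\sim\chi^2_n$ (Muirhead (1982), Theorem 3.2.12).

Write $\widehat w=(w_1,z/c)$, so that $s(\widehat w)^2=(w_1+z'\beta)^2\sigma_1^2+z'\Psi z$. Define the following functions of the data:
$$g=\sqrt{c_1}\,(w_1+z'\widehat\beta),\qquad h=\sqrt{z'Qz/n},\qquad y=\frac{g^2}{g^2+h^2}.$$
Given $D$, we have the exact representation
$$s(\widehat w)^2=X_1\Big(g+h\sqrt{c_1X_2/n_\beta}\;Z\Big)^2+h^2X_2, \tag{B.1}$$
where $X_1,X_2\sim n/\chi^2_n$ and $Z\sim N(0,1)$ are independent. Consequently
$$\frac{s(\widehat w)^2}{g^2+h^2}=1+y(X_1-1)+(1-y)(X_2-1)\pm2\sqrt{\frac{y(1-y)}{T(1+\theta_\tau)}}\,Z+o_p(T^{-1/2}).$$
The sign is that of $g$, and the remainder is uniform in $(g,h)$. After multiplication by $\sqrt T$, the three random terms are asymptotically normal, uniformly in $y$, with total variance
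$$2y^2+2(1-y)^2+\frac{4y(1-y)}{1+\theta_\tau}=4V(y,\theta_\tau).$$
So Lemma 1 applies with $V_T=V(y,\theta_\tau)$. For every rule, $V_T\ge V(1/2,\theta_\tau)$.

It remains to relate $y$ to efficiency. We have $\widehat w'\mu=(w_1+z'\beta)\sqrt{\theta_0}+z'\alpha$, and
$$|z'\alpha|\le s(\widehat w)\sqrt{\alpha'\Psi^{-1}\alpha}=s(\widehat w)\,o_p(1).$$
By (B.1), $SR(\widehat w)^2=y\theta_0+o_p(1)$. A $q$-efficient rule therefore has $y\ge q-o_p(1)$. Since $V(\cdot,\theta_\tau)$ is continuous and increases on $[1/2,1]$, we get $V_T\ge V(q,\theta_\tau)-o_p(1)$. Both theorems follow. □

## Appendix C Proof of Theorem 2

### C.1 The Regression Step

Let $a=\sqrt\theta/(1+\theta)\le1/2$ and $b^*=a\,w^*$. Then $\|b^*\|_1\le\lambda$ and $\mu=(1+\theta)\Sigma b^*$.

**Lemma 2.** *Let $b$ solve (2.4) on $n\le T$ observations, and suppose that $\delta:=T\epsilon_T/n\to0$. Then $s(b-b^*)^2=O_p(\delta)$ uniformly on $\mathcal P(N,\lambda)$.*

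*Proof.* Let $\Omega=E(rr')=\Sigma+\mu\mu'$ and $m=1-r'b^*$. Then $E(mr)=0$ and $E(m^2)\le1$. Let $\widehat\Omega$ and $\xi$ be the sample averages of $rr'$ and $mr$, and let $d$ attain the minimum in (2.3).

Consider the linear spaces spanned by $m$ and $\min(d,N)$ coordinates of $r$. There are at most $(e+eN/d)^d$ of them. The $L^2$ unit sphere of each has a $1/4$-net of at most $9^{d+1}$ points.

Every point $g$ of such a net is a normal variable with $E(g^2)=1$. By Bernstein's inequality, the sample average of $g^2$ deviates from one by more than $y\le1$ with probability at most $2e^{-c_0ny^2}$, where $c_0$ is an absolute constant. Now $n\delta\ge d\log(e+eN/d)$ and $n\delta\to\infty$. A union bound therefore gives, with probability tending to one,
$$\Big|\frac1n\sum_tg_t\tilde g_t-E(g\tilde g)\Big|\le C_1\sqrt\delta\,\|g\|_{L^2}\|\tilde g\|_{L^2}$$
for all $g,\tilde g$ in any one of these spaces.

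Work on this event, with $C_1\sqrt\delta\le1/2$. Then $\max_j\widehat\Omega_{jj}\le\frac32L(1+\theta)$. Define
$$\Lambda(h)=2h'\xi-h'\widehat\Omega h+\tfrac14h'\Omega h.$$
For $h$ with at most $d$ nonzero entries,
$$\Lambda(h)\le2C_1\sqrt{\delta\,h'\Omega h}-\tfrac14h'\Omega h\le4C_1^2\delta.$$

Now take $h=b-b^*$, which we may assume is nonzero. Let $\tilde h$ be the average of $d$ independent vectors, each equal to $\|h\|_1\mathrm{sign}(h_j)\mathbf e_j$ with probability $|h_j|/\|h\|_1$. Averaging over these draws gives
$$E\tilde h=h,\qquad E(\tilde h'\Omega\tilde h)\ge h'\Omega h,\qquad E(\tilde h'\widehat\Omega\tilde h)\le h'\widehat\Omega h+\frac{4\lambda^2}{d}\max_j\widehat\Omega_{jj}.$$
Hence $\Lambda(h)\le E\Lambda(\tilde h)+O(\lambda^2/d)=O(\delta)$. Optimality of $b$ gives $h'\widehat\Omega h\le2h'\xi$. Thus $s(h)^2\le h'\Omega h\le4\Lambda(h)$. □

### C.2 Proof of Theorem 2

Suppose first that $q<1$. The assumptions give $k=o(\min(N,T))$ and $k/(T\epsilon_T)\to\infty$. Since $T\epsilon_T\ge2\sqrt T$, we obtain
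$$\sqrt{\epsilon_T/k}=o(T^{-1/2}),\qquad 1/k=o(T^{-1/2}). \tag{C.1}$$

**1. The direction of $v$.** The rule is unchanged by positive rescaling of $v$, so take $s(v)=1$. Write the returns used in Step 1 as $\mu_{(k)}+\Sigma_{(k)}^{1/2}\zeta_t$, with $\zeta_t$ standard normal in $\mathbb R^k$.

The unit vector $\Sigma_{(k)}^{1/2}v$ is orthogonal to $\zeta_t-\zeta_1$ for $t=2,\dots,k$. By rotation invariance it spans a uniformly distributed line. Hence $E(vv')=\Sigma_{(k)}^{-1}/k$ on the first $k$ coordinates. For fixed $h$, the quantity $kE(v'\Sigma h)^2$ is then the variance of the linear projection of $h'r$ on the first $k$ assets. Thus
$$E(v'\Sigma h)^2\le s(h)^2/k.$$

The vector $v$ is independent of the three blocks. Lemma 2 and (C.1) give
$$C=O_p(k^{-1/2}),\qquad v'\mu=(1+\theta)\,v'\Sigma b^*=(1+\theta)\,C+o_p(T^{-1/2}). \tag{C.2}$$

**2. The three estimates.** Define
$$U_1=w^{*\prime}(S-\Sigma)w^*,\quad U_2=v'(S-\Sigma)v,\quad U_3=v'(S-\Sigma)w^*,\quad U_4=v'(\bar R-\mu).$$
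Given $v$, the returns of $w^*$ and $v$ in the blocks are bivariate normal, with unit variances and correlation $o_p(1)$. Hence
$$\sqrt T\,(U_1,U_2,U_3,U_4)\xrightarrow{\mathcal D}N\big(0,\mathrm{diag}(2,2,1,1)\big).$$

If $y$ and $z$ are independent of block $i$, then $y'(S_i-\Sigma)z$ has conditional mean zero and conditional variance $O(s(y)^2s(z)^2/T)$. In Step 3, $S_{i+1}$ is paired only with such vectors. So in the error terms we may replace each $b_i$ by $b^*$, at a cost of $O_p(\sqrt{\epsilon_T/T})$. This gives $\widehat B=1+U_2$ and
$$\widehat A=A+a^2U_1+o_p(T^{-1/2}),\qquad \frac13\sum_iv'S_{i+1}b_i=C+aU_3+o_p(T^{-1/2}).$$

Lemma 2 also gives $\widehat A=a^2+O_p(\sqrt{\epsilon_T})$ and $1-\widehat m=(1+\theta)^{-1}+O_p(\sqrt{\epsilon_T})$. Using (C.2),
$$\widehat C=\big\{1-\widehat m+(1+\theta)\widehat A\big\}C+\frac{a}{1+\theta}\big(U_3+\sqrt\theta\,U_4\big)+o_p(T^{-1/2}).$$
The term in braces is $1+O_p(\sqrt{\epsilon_T})$. By (C.1) and (C.2), it may be replaced by one.

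**3. The risk.** From (2.5),
$$s(\widehat w_q)^2=q\frac A{\widehat A}+2\sqrt{q(1-q)}\,\frac{C-\widehat CA/\widehat A}{(\widehat A\widehat B)^{1/2}}+(1-q)\frac{1+O_p(1/k)}{\widehat B}.$$
Therefore
$$s(\widehat w_q)^2=1-qU_1-(1-q)U_2-\frac{2\sqrt{q(1-q)}}{1+\theta}\big(U_3+\sqrt\theta\,U_4\big)+o_p(T^{-1/2}). \tag{C.3}$$
After multiplication by $\sqrt T$, the random part has asymptotic variance
$$2q^2+2(1-q)^2+\frac{4q(1-q)}{1+\theta}=4V(q,\theta).$$
Taking the square root of (C.3) gives the normal limit.

**4. The Sharpe ratio.** By (C.2) and Lemma 2, $\widehat w_q'\mu=\sqrt{q\theta}+o_p(1)$. Since $s(\widehat w_q)\to1$ in probability, the same expansion holds for the Sharpe ratio.

If $q=1$, only the expansion of $\widehat A$ is needed for the normal limit. Moreover, $SR(\bar b)/\sqrt\theta$ is the cosine of the angle between $\bar b$ and $b^*$ in the $\Sigma$ inner product. By Lemma 2 it equals $1-O_p(\epsilon_T)$. □

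### C.3 Proof of the Claim in Remark 2

Replace Step 1 by drawing independent fair signs $v_j=\pm N^{-1/2}$. Use $\widehat B=\mathrm{tr}(S)/N$ and $\widehat C=0$.

With bounded eigenvalues, $v'\Sigma v$ and $\widehat B$ both have mean $\mathrm{tr}(\Sigma)/N$ and variance $O(1/N)$. Also $E(C^2\mid\bar b)=|\Sigma\bar b|^2/N=O_p(1/N)$. Since $N/T\to\infty$, these errors are $o_p(T^{-1/2})$. Only the term $qU_1$ remains in (C.3), which gives the variance $q^2/2$. Finally $v'\mu=O_p(N^{-1/2})$, so the rule is $q$-efficient. □

## Appendix D Proof of Theorem 4

### D.1 The Hedging Error

**Lemma 3.** *Let $n/T\to1$ and $G_0\sim\mathrm{Wishart}_K(n-1,I)$. Let $G$ be symmetric, with $G-G_0$ of bounded rank and norm $o_p(T)$. Let $h_0$ be a unit vector independent of $G_0$. Then*
$$\|G^{-1}\|=O_p(1/T),\qquad \mathrm{tr}\,G^{-1}=\frac K{n-K}+O_p(1/T).$$
*Given $(G,h_0)$, let $\eta\sim N(0,G^{-1})$. The conditional law of $\sqrt T(|\eta|^2-\mathrm{tr}\,G^{-1},\ h_0'\eta)$ converges in probability to that of independent centered normal variables with variances $2\kappa/(1-\kappa)^3$ and $1/(1-\kappa)$.*

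*Proof.* We use three standard facts about $G_0$.

- Its extreme eigenvalues, divided by $T$, converge to $(1\pm\sqrt\kappa)^2$. The Marchenko–Pastur law then gives $T\,\mathrm{tr}\,G_0^{-2}\to\kappa/(1-\kappa)^3$.
- We have $1/(h_0'G_0^{-1}h_0)\sim\chi^2_{n-K}$.
- With $l=n-1-K$, the variable $\mathrm{tr}\,G_0^{-1}$ has mean $K/(l-1)$ and variance $2K(n-2)/\{l(l-1)^2(l-3)\}=O(T^{-2})$ (von Rosen (1988)).

The matrix $G^{-1}-G_0^{-1}$ has bounded rank and norm $o_p(1/T)$, so the resulting limits carry over to $G$.

Let $\ell_j$ be the eigenvalues of $\sqrt T\,G^{-1}$, and let $d_j$ be the coordinates of $\sqrt T\,G^{-1/2}h_0$ in the same eigenbasis. The conditional characteristic function at $(t_1,t_2)$ is
$$\prod_j\frac{e^{-\mathrm it_1\ell_j}}{\sqrt{1-2\mathrm it_1\ell_j}}\exp\Big(-\frac{t_2^2d_j^2}{2(1-2\mathrm it_1\ell_j)}\Big).$$
Since $\max_j\ell_j=o_p(1)$, this equals $\exp(-t_1^2\sum_j\ell_j^2-\frac12t_2^2\sum_jd_j^2)+o_p(1)$. □

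Both halves of the proof lead to the variable
$$\begin{aligned}Y_T=\frac{\sqrt T}2\Big\{&(1-x)(X_1-1)+x(X_2-1)+(1-\kappa)x\big(|\eta|^2-\mathrm{tr}\,G^{-1}\big)\\&-2\sqrt{(1-\kappa)x(1-x)}\;h_0'\eta\Big\}.\end{aligned} \tag{D.1}$$
Here $X_i\sim n_i/\chi^2_{n_i}$, with $n_1/T\to1$ and $n_2/T\to1-\kappa$. When the four terms are asymptotically independent, $Y_T$ is asymptotically normal with variance
$$\frac14\Big\{2(1-x)^2+\frac{2x^2}{1-\kappa}+\frac{2\kappa x^2}{1-\kappa}+4x(1-x)\Big\}=W.$$

### D.2 Proof of (i) and (ii)

In this section $\theta_f$ and $\theta_u$ denote the prescribed limits.

**1. The prior.** Take independent factors, with $f_1\sim N(\sqrt{\theta_f},\sigma_1^2)$ and the others standard normal. Let $r_1=\alpha_1+\gamma'f+\sigma_2\varepsilon$. The variables $\varepsilon,r_2,\dots,r_N$ are standard normal and independent of everything else.

With $\nu=\lceil\sqrt T\rceil$, draw independently $\sigma_1^2,\sigma_2^2\sim\nu/\chi^2_\nu$ and $\gamma\sim N(0,\Gamma I)$. Given these, draw $\alpha_1\sim N(\sqrt{\theta_u},\sigma_2^2/\nu)$. For every choice of $\Gamma$, the market lies in $\mathcal F$ with probability tending to one, and its Sharpe ratios have the prescribed limits.

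**2. The posterior.** Let $F$ be the $T\times K$ matrix of factor returns. Integrating out $\alpha_1$, the history of $r_1-\sqrt{\theta_u}$ is normal with mean $F\gamma$ and covariance $\sigma_2^2(I+\mathbf 1\mathbf 1'/\nu)$. The generalized least squares estimate is
$$\widehat\gamma=\gamma+\sigma_2\eta,\qquad \eta\sim N(0,G^{-1}),\qquad G=F'F-\frac{F'\mathbf 1\mathbf 1'F}{T+\nu}.$$
Given $F$, the vector $\eta$ is independent of $\sigma_2$ and of the residuals, and the residuals do not involve $\gamma$.

The matrix $G$ is the centered Gram matrix of $F$ plus $\frac{T\nu}{T+\nu}\bar f\bar f'$, where $\bar f$ is the sample mean of the factors. Since $\sigma_1\to1$ and $|\bar f|=O_p(1)$, Lemma 3 applies with $n=T$.

For fixed $T$, a fixed shift of $N(0,\Gamma I)$ changes that law by $o(1)$ in total variation as $\Gamma\to\infty$. By dominated convergence, we can choose $\Gamma$ so large that, up to total variation $1/T$, $\widehat\gamma$ is independent of all the primitive variables other than $\gamma$. We work under the law in which this independence is exact.

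Given $D$, the variables $\sigma_1,\sigma_2,\eta$ are then independent, and $\eta\sim N(0,G^{-1})$. By conjugacy, $\sigma_i^2=c_iX_i$, where $X_i\sim n_i/\chi^2_{n_i}$ with $n_1=\nu+T$ and $n_2=\nu+T-K$. The $c_i$ are functions of $D$ that tend to one in probability.

**3. The Sharpe ratio.** Write the portfolio as weight $a$ on the first stock, $z$ on the other stocks, and $h-a\widehat\gamma$ on the factors. Its variance is
$$s^2=a^2\sigma_2^2+|h-a\sigma_2\eta|^2+(\sigma_1^2-1)(h_1-a\sigma_2\eta_1)^2+|z|^2. \tag{D.2}$$
The zero portfolio trivially satisfies (i). Otherwise, rescale so that $a^2/(1-\kappa)+|h|^2+|z|^2=1$. This leaves the Sharpe ratio unchanged and shifts $\log s$ by a function of $D$.

By Lemma 3, $s\to1$ in probability, and
$$SR(\widehat w)=a\sqrt{\theta_u}+h_1\sqrt{\theta_f}+o_p(1).$$
The Cauchy–Schwarz inequality bounds this by $\sqrt{\theta_\kappa}+o_p(1)$, which proves (i).

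**4. The risk.** Under the hypothesis of (ii), equality holds asymptotically. Hence, in probability,
$$a\to\sqrt{(1-\kappa)x},\qquad |h-\sqrt{1-x}\,\mathbf e_1|\to0,\qquad |z|\to0.$$
Expand (D.2) around the data-dependent value
$$s_0^2=a^2c_2(1+\mathrm{tr}\,G^{-1})+|h|^2+(c_1-1)h_1^2+|z|^2=1+o_p(1).$$
This gives $\sqrt T\log(s/s_0)=Y_T+o_p(1)$, with $h_0=\mathbf e_1$ in (D.1). By conditional independence and Lemma 3, the law of $Y_T$ given $D$ converges in probability to $N(0,W)$. Lemma 1 proves (ii). □

### D.3 Proof of (iii)

Compute $\epsilon_T$ with $\max(N,K)$ in place of $N$, so that $\epsilon_T\to0$. Put $k=\lceil T\sqrt{\epsilon_T}\rceil$ and $n=T-k$.

**Step 1.** Apply (2.4) to the factor returns in the first $k$ periods to get $b_f$. Let $F$ and $R$ be the factor and stock return matrices for the other $n$ periods. Let $\widehat m_f$ and $\widehat s_f^2$ be the sample mean and variance of $Fb_f$.

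**Step 2.** Using only $F$, choose an $n\times k$ matrix $H$ with orthonormal columns such that $H'F=0$ and $H'\mathbf 1=\mathbf 1_k$. Apply (2.4) to the rows of $H'R$ to get $b_u$.

**Step 3.** Complete $H$ to an orthogonal matrix $(H,H_\perp)$. Regress $H_\perp'Rb_u$ on $H_\perp'\mathbf 1$ and $H_\perp'F$. Call the coefficients $\widehat m_u$ and $\widehat\gamma$, and the unbiased residual variance $\widehat s_u^2$.

**Step 4.** Compute $\widehat x$ from (2.6), using $\widehat\kappa=K/n$, $\widehat\theta_f=\widehat m_f^2/\widehat s_f^2$ and $\widehat\theta_u=\widehat m_u^2/\widehat s_u^2$. Hold the portfolio whose return is
$$\sqrt{1-\widehat x}\;\frac{b_f'f}{\widehat s_f}+\sqrt{\widehat x(1-\widehat\kappa)}\;\frac{b_u'r-\widehat\gamma'f}{\widehat s_u}.$$
Hold nothing if any step is undefined.

**1. Existence of $H$.** Let $G_c$ be the centered Gram matrix of $F$, and let $\iota$ be the residual from regressing $\mathbf 1$ on $F$. Then
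$$|\iota|^2=\frac n{1+n\bar f'G_c^{-1}\bar f}.$$
The denominator is $O_p(1)$, by Lemma 3 and the bound $|\Sigma_f^{-1/2}\bar f|=O_p(1)$. Hence $|\iota|^2/k\to\infty$ in probability.

Take a $(k+1)$-dimensional subspace that contains $\iota$ and is orthogonal to the columns of $F$. It has an orthonormal basis in which $\iota=(1,\dots,1,\sqrt{|\iota|^2-k})$. The first $k$ basis vectors form $H$.

**2. The estimates.** Given $F$, the rows of $H'R$ are i.i.d. $N(\alpha,\Sigma_u)$ and independent of $H_\perp'R$. Since $T\epsilon_T/k\to0$, Lemma 2 applies to both $b_f$ and $b_u$. With $s_f^2=b_f'\Sigma_fb_f$ and $s_u^2=b_u'\Sigma_ub_u$, it gives
$$b_f'\mu_f/s_f=\sqrt{\theta_f}+o_p(1),\qquad b_u'\alpha/s_u=\sqrt{\theta_u}+o_p(1).$$

Given $(F,b_f,b_u)$, Step 3 is a normal linear model. The estimate $\widehat m_u$ has mean $b_u'\alpha$ and variance $s_u^2/(|\iota|^2-k)$. The scaled hedging error $\eta=\Sigma_f^{1/2}(\widehat\gamma-\beta'b_u)/s_u$ is $N(0,G^{-1})$, where
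$$G=\Sigma_f^{-1/2}\Big(G_c-\frac{nk}{n-k}\bar f\bar f'\Big)\Sigma_f^{-1/2}.$$
Lemma 3 applies to this $G$, with $h_0=\Sigma_f^{1/2}b_f/s_f$.

Put $X_1=s_f^2/\widehat s_f^2$ and $X_2=s_u^2/\widehat s_u^2$. These have the laws required in (D.1), with $n_1=n-1$ and $n_2=n-k-K-1$. In particular, $\widehat x=x+o_p(1)$.

The variable $X_1$ is a function of $(F,b_f)$. Given $(F,b_f,b_u)$, the variables $X_2$ and $\eta$ are independent, and their conditional limit laws are nonrandom. The four terms of (D.1) are therefore asymptotically independent.

**3. Risk and return.** The variance of the portfolio is
$$s^2=(1-\widehat x)X_1+\widehat x(1-\widehat\kappa)X_2(1+|\eta|^2)-2\sqrt{\widehat x(1-\widehat x)(1-\widehat\kappa)X_1X_2}\;h_0'\eta.$$
Lemma 3 gives $(1-\widehat\kappa)(1+\mathrm{tr}\,G^{-1})=1+O_p(1/T)$. Hence $\sqrt T(s-1)=Y_T+o_p(1)$, which proves the normal limit.

Finally, $\eta'\Sigma_f^{-1/2}\mu_f=O_p(T^{-1/2})$. The expected return is therefore
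$$\sqrt{(1-x)\theta_f}+\sqrt{x(1-\kappa)\theta_u}+o_p(1)=\sqrt{\theta_\kappa}+o_p(1).\qquad\square$$
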